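# On the randomness needed to concentrate every Pauli readout of a quantum extreme learning machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum extreme learning machine (QELM) measures observables after a fixed quantum reservoir and fits linear weights to the results. If the reservoir is drawn from a unitary 2-design, a Pauli observable fixed in advance concentrates exponentially. Here we determine when this remains true for Pauli strings selected after the reservoir is drawn. For $n$ qubits and $t$ at most polynomial in $n$, we prove that being an $\varepsilon$-approximate $t$-design in diamond norm forces exponential concentration of the best Pauli string, for all encodings, if and only if $t\ge 6$ and $\varepsilon\le 2^{-n-\Omega(n)}$. Exact designs of order four or five force it precisely for the encodings whose fidelity kernel concentrates exponentially. For any encoding supported on a subspace of polynomial dimension, we construct an exact 5-design whose selected Pauli readouts, with high probability, reproduce every bounded observable with polynomial shot overhead. Given enough hidden qubits, we also reproduce any polynomial list of bounded observables using approximate designs of any polynomial order. These ensembles are purpose-built and noiseless, and the useful strings are known to whoever samples the reservoir.

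## I. Introduction

Quantum extreme learning machines (QELMs) use an untrained quantum evolution, the reservoir, as a feature map [1, 2]. Only a linear combination of the measured expectation values is trained, so the optimization is convex. The model is useful, however, only if these expectation values vary with the input by more than the shot noise.

Exponential concentration, familiar from barren plateaus [3] and quantum kernels [4], is the failure of this requirement. Xiong et al. [5] identified four of its sources in QELMs. Their Theorem 3 shows that a fixed observable concentrates when the reservoir is drawn from an ensemble close to a 2-design, and they take this as strong evidence that highly random reservoirs cannot scale. Later work extended the analysis to temporal processing [6] and to arbitrary post-processing of measurements with polynomially many outcomes [7]. Proposed remedies use more structured dynamics [8, 9].

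These bounds fix the measurement before the reservoir is drawn. Yet a QELM keeps a single reservoir, and its observables can be optimized for that reservoir [10]. Some restriction on this choice is needed, since the observable $UOU^\dagger$ undoes any reservoir $U$. We restrict it to Pauli strings, which are the readouts used in Ref. [5] and need only single-qubit measurements. A union bound extends the 2-design theorem to families of far fewer than $2^n$ strings, but there are $4^n$ to choose from.

This work determines how far reservoir-induced concentration extends to selected Pauli strings. We first show that sufficiently accurate 6-designs concentrate all strings at once. We then prove that both the order and the exponent of the accuracy are optimal. At orders four and five the answer depends on the encoding, through its fidelity kernel. Table I collects the results.

| Reservoir ensemble | Best Pauli readout | Result |
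|---|---|---|
| Exact, $t\le3$ | Can be as good as for any reservoir | Immediate from Ref. [11] |
| Exact, $t=4,5$ | Forced to concentrate if and only if the fidelity kernel concentrates | Theorems 2, 3 |
| $t\ge6$, $\varepsilon\le2^{-n-\Omega(n)}$ | Concentrates for every encoding | Theorem 1 |
| Polynomial $t$, $\varepsilon\ge2^{-n-o(n)}$ | Need not concentrate exponentially | Theorem 4, Corollary 1 |

**Table I. Summary of results** for $\varepsilon$-approximate $t$-designs on $n$ qubits.

Our exact constructions build on the theory of the Clifford group. Zhu, Kueng, Grassl and Gross [12] characterized the Clifford orbits that are state 4-designs. They gave explicit examples on up to five qubits with a single-qubit tensor factor, and hence a large Pauli expectation value. Such orbits are also state 5-designs [13], and the Clifford commutant is known at every order [14]. We obtain a large Pauli expectation value at every size $n\ge8$, and exact unitary designs that keep a whole subspace readable. Clifford circuits with few non-Clifford gates already give approximate designs that preserve much Pauli structure [15]. Our approximate construction reaches every polynomial order and, for encodings of polynomial dimension, the optimal exponent of the error.

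## II. Background

We use the framework of Ref. [5], with $n_a$ accessible qubits, $n_h$ hidden qubits, $n=n_a+n_h$ and $d=2^n$.

1. **Encoding.** An input $x$, drawn from an arbitrary distribution, is mapped to an $n$-qubit state $\rho(x)$, which includes the hidden qubits in $|0\rangle$. We regard the distribution as part of the encoding. The encoding has *dimension at most $K$* if all $\rho(x)$ are supported on one $K$-dimensional subspace $\mathcal W$. One can always take $K=2^{n_a}$.

2. **Reservoir.** A unitary $U$ is drawn once from an ensemble $\mathbb U$.

3. **Readout.** Strings $P_1,\dots,P_M$ are selected from $\mathcal P=\{I,X,Y,Z\}^{\otimes n}$, possibly depending on $U$. The features are $\langle P_k\rangle_x=\mathrm{Tr}[P_kU\rho(x)U^\dagger]$. Selected strings may carry a sign.

4. **Linear regression.** The prediction is $f_\eta(x)=\sum_k\eta_k\langle P_k\rangle_x$.

Our two examples apply $\bigotimes_k e^{i\beta_kxZ/2}$ to $|+\rangle^{\otimes n_a}$, with $x$ uniform on $[0,2\pi]$. *Pauli re-uploading* has $\beta_k=1$ and dimension $n_a+1$. The *exponential encoding* has $\beta_k=3^{k-1}$.

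Write $\Phi_{\mathbb U}^{(t)}(A)=\mathbb E_U\,U^{\otimes t}AU^{\dagger\otimes t}$, and let $\Phi_H^{(t)}$ be the same map for the Haar measure. The ensemble is an *$\varepsilon$-approximate $t$-design* if
$$\|\Phi_{\mathbb U}^{(t)}-\Phi_H^{(t)}\|_\diamond\le\varepsilon,$$
and an *exact* design if $\varepsilon=0$. For $t=2$ this distance is the Haar-expressivity measure of Ref. [5]. A design of order $t$ is also one of every lower order. Ensembles are arbitrary probability measures, and $\|\cdot\|$ denotes the operator norm.

## III. Exponential concentration of selected observables

### A. Definition and first consequences

**Definition 1 (Best Pauli signal).** For a given encoding, the best Pauli signal of a reservoir $U$ is
$$\Lambda(U)=\max_{P\in\mathcal P}\mathrm{Var}_x\langle P\rangle_x .$$

Every prediction obeys $\mathrm{Var}_xf_\eta\le\|\eta\|_1^2\,\Lambda(U)$. If $\Lambda(U)$ is exponentially small, a prediction of constant variance therefore needs exponentially large weights, however the strings are selected.

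Designs of order at most three do not constrain $\Lambda$. A uniformly random Clifford unitary $C$ is an exact 3-design [11], and so is $CU_0$ for any fixed $U_0$. Since $C$ permutes the Pauli strings up to sign, $\Lambda(CU_0)=\Lambda(U_0)$.

### B. Concentration at order six

**Theorem 1 (Simultaneous concentration).** For every encoding and every $\varepsilon$-approximate 6-design,
$$\mathbb E_U\Lambda(U)\le \mathbb E_U\mathbb E_x\max_{P\ne I}\langle P\rangle_x^2\le\left(\frac{15}{2^n}+\varepsilon2^n\right)^{1/3}.$$

The proof, in Appendix A, is a short moment calculation. Its hypotheses are much stronger than those needed for a fixed observable. The rest of the paper shows that this is unavoidable.

### C. Exact designs of order four and five

Define the variance of the fidelity kernel of the encoding by
$$\kappa=\mathbb E_{x'}\mathrm{Var}_x\,\mathrm{Tr}[\rho(x)\rho(x')].$$

**Theorem 2 (Kernel-induced concentration).** Let $n\ge8$ and $t\in\{4,5\}$. For every encoding,
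$$\frac49\,\kappa\;\le\;\sup_{\mathbb U}\mathbb E_U\Lambda(U)\;\le\;\sqrt{2\kappa}+15\cdot2^{-n/2},$$
where the supremum is over exact $t$-designs.

For the exponential encoding the kernel is $\prod_k\cos^2(3^{k-1}(x-x')/2)$, and Parseval's identity gives $\kappa\le(3/8)^{n_a}$. Every exact 4-design therefore concentrates all Pauli readouts exponentially in $n_a$. For Pauli re-uploading the kernel is $\cos^{2n_a}((x-x')/2)$ and $\kappa=\Theta(n_a^{-1/2})$. The critical order is thus four for the first encoding and six for the second.

The lower bound rests on the following example.

**Proposition 1 (A Pauli bias in every member of a 5-design).** Let $n\ge8$ and let $|e\rangle$ be any $n$-qubit state. There is an exact unitary 5-design such that every member $U$ has a string $P\ne I$ with $|\langle e|U^\dagger PU|e\rangle|\ge2/3$.

One feature is not enough for a useful model. For encodings of low dimension we can recover all of them.

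**Theorem 3 (Full control with an exact 5-design).** There is an absolute constant $c$ with the following property. For every encoding of dimension at most $K$, where $K\ge4$, there is an exact unitary 5-design such that, with probability at least $1-K^c2^{-n}$, the reservoir has at most $2K^2$ Pauli strings $P_k$ that reproduce every observable. That is, for every Hermitian $O$ there are real weights with
$$\sum_k\eta_k\langle P_k\rangle_x=\mathrm{Tr}[O\rho(x)]\quad\text{for all }x,\qquad \|\eta\|_1\le12K^3\|O\| .$$

Measuring $P_k$ with probability proportional to $|\eta_k|$ estimates this prediction with standard deviation $\xi$ from $O(K^6\|O\|^2/\xi^2)$ shots. The cost does not depend on the number of hidden qubits. For Pauli re-uploading, the model lies in the full control regime of Ref. [5].

The upper bound of Theorem 2 is proved in Appendix A. The other statements are proved in Appendix B.

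### D. Approximate designs of any order

We next show that a high design order cannot compensate for an error slightly above $2^{-n}$.

**Theorem 4 (Emulation by approximate designs).** Consider an encoding of dimension at most $K$ and Hermitian observables $O_1,\dots,O_M$ of norm at most one. Suppose $2^n\ge4M^2K$. For every $t\ge1$ there is an $\varepsilon$-approximate $t$-design with
$$\varepsilon=O\!\left(\frac{t^2M+tK}{2^n}\right)$$
such that every member has commuting Pauli strings $P_1,\dots,P_M$ satisfying
$$\langle P_k\rangle_x=\frac{1}{tM}\mathrm{Tr}[O_k\rho(x)]\quad\text{for all }x\text{ and }k .$$

The $O_k$ may be the observables of another QELM, conjugated by its reservoir. Any QELM with polynomially many bounded observables can therefore be reproduced, at polynomial shot overhead, by a design of any polynomial order with error $\mathrm{poly}(n)\,2^{-n_h}$, given enough hidden qubits. This includes the discrete-logarithm example of Ref. [5].

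Together these results locate the threshold.

**Corollary 1 (Sharp threshold).** For $n\ge8$, let $\Lambda^*$ be the supremum of $\mathbb E_U\Lambda(U)$ over all encodings and all $\varepsilon$-approximate $t$-designs. If $t\le5$, then $\Lambda^*\ge1/18$. If $t\ge6$, then
$$\Omega\!\left(\frac{\min\{1,\varepsilon2^n\}}{t^4}\right)\le\Lambda^*\le\left(\frac{15}{2^n}+\varepsilon2^n\right)^{1/3}.$$
In particular, for $t\le\mathrm{poly}(n)$, we have $\Lambda^*\le2^{-\Omega(n)}$ if and only if $t\ge6$ for all large $n$ and $\varepsilon\le2^{-n-\Omega(n)}$.

Both statements are proved in Appendix C.

## IV. Discussion

We have determined which design properties force all Pauli readouts of a QELM to concentrate. The fixed-observable theorem of Ref. [5] extends to selected strings, but for general encodings it needs order six and an error exponentially smaller than $2^{-n}$. Under weaker assumptions, a proof of unscalability must use some further property of the reservoir, the encoding or the selection procedure.

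Our examples are not hardware proposals. They depend on the encoding, contain Haar-random factors, and use strings that typically have weight proportional to $n$. The strings are produced together with the reservoir, and we give no efficient method for finding them in a black-box device. It would be interesting to know whether exact 5-designs with useful strings can be both implemented and calibrated efficiently. Another open question is the threshold for products of arbitrary single-qubit observables.

## Appendix A: Upper bounds

### 1. Proof of Theorem 1

We use the six-copy operator that underlies stabilizer testing [14]. The operators $X^{\otimes6}$ and $Z^{\otimes6}$ commute, and $Y^{\otimes6}=-X^{\otimes6}Z^{\otimes6}$. Hence $I+X^{\otimes6}+Y^{\otimes6}+Z^{\otimes6}$ has eigenvalues $1+a+b-ab=\pm2$, where $a,b=\pm1$. Taking tensor powers gives $\|\sum_PP^{\otimes6}\|=d$. Replacing $\mathbb U$ by the Haar measure therefore changes $\mathbb E_U\sum_{P\ne I}\langle P\rangle_x^6$ by at most $\varepsilon d$.

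For a Haar-random pure state and $P\ne I$, the variable $(1+\langle P\rangle)/2$ has the $\mathrm{Beta}(d/2,d/2)$ distribution. Thus
$$\mathbb E\langle P\rangle^6=\frac{15}{(d+1)(d+3)(d+5)}.$$
By convexity this is an upper bound for mixed states too. Summing over $P\neq I$ gives $\mathbb E_U\max_{P\ne I}\langle P\rangle_x^6\le15/d+\varepsilon d$ for each $x$. Jensen's inequality completes the proof. ∎

### 2. The fourth moment of the Pauli group

We recall some facts from Ref. [12], with short derivations. Let
$$\Xi=\sum_{P\in\mathcal P}P^{\otimes4},\qquad \Xi_H=\Phi_H^{(4)}(\Xi).$$
The operators $P^{\otimes4}$ form a stabilizer group. Hence $\Xi/d^2$ projects onto its code space, which has the orthonormal basis
$$|a,b\rangle=d^{-1/2}\sum_{y\in\mathbb F_2^n}|y,\,y+a,\,y+b,\,y+a+b\rangle,\qquad a,b\in\mathbb F_2^n.\tag{A1}$$

These vectors are fixed by the Klein group $V_4\subset S_4$, which consists of the identity and the three double transpositions. The projector onto all $V_4$-invariant vectors is $\Pi_++\Pi_0+\Pi_-$, where the three terms are the isotypic projectors for the partitions $[4]$, $[2,2]$ and $[1^4]$. Their ranks are $\binom{d+3}{4}$, $d^2(d^2-1)/6$ and $\binom d4$.

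The trace $\mathrm{Tr}[\Xi\pi]$ equals $d^4$ for $\pi\in V_4$, $d^3$ for odd $\pi$, and $d^2$ for a 3-cycle. Since $\Xi$ commutes with permutations, $\Xi_H$ is a scalar on each isotypic component. Computing these scalars from the traces gives
$$\Xi_H=\frac{4d}{d+3}\Pi_++4\Pi_0+\frac{4d}{d-3}\Pi_-,\qquad \Big\|\Xi_H-\sum_{\pi\in V_4}\pi\Big\|\le\frac{12}{d-3}.\tag{A2}$$

Finally, for every $\pi\in S_4$ and every copy $j$,
$$\mathrm{Tr}_j[(\Xi-\Xi_H)\pi]=0.\tag{A3}$$
Indeed, this partial trace is a Clifford-invariant operator on three copies. By the 3-design property it equals its Haar twirl, which is zero.

### 3. Upper bound in Theorem 2

Let $\sigma=\rho(x)-\mathbb E_x\rho(x)$, and let $\sigma'$ be an independent copy. Then $\mathrm{Tr}\,\sigma=0$, $\|\sigma\|_1\le2$ and $\tau:=\mathbb E\,\mathrm{Tr}\,\sigma^2\le1$. Centering in $x'$ can only lower a second moment, so $\mathbb E(\mathrm{Tr}\,\sigma\sigma')^2\le\kappa$.

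Put $v_P=\mathrm{Var}_x\langle P\rangle_x$. For every $U$ we have $v_I=0$ and $\sum_Pv_P=d\tau$. For an exact 4-design, Eq. (A2) gives
$$\mathbb E_U\sum_Pv_P^2=\mathbb E\,\mathrm{Tr}[\Xi_H\,\sigma\otimes\sigma\otimes\sigma'\otimes\sigma']\le\tau^2+2\kappa+\frac{192}{d-3}.$$
With $\bar v=d\tau/(d^2-1)$ we also have
$$(\Lambda(U)-\bar v)^2\le\sum_{P\ne I}(v_P-\bar v)^2\le\sum_Pv_P^2-\tau^2 .$$
Therefore $\mathbb E_U\Lambda\le\bar v+\sqrt{2\kappa+192/(d-3)}$. For $d\ge256$ this is at most $\sqrt{2\kappa}+15/\sqrt d$. ∎

## Appendix B: Exact 5-designs with useful Pauli readouts

### 1. A criterion with three conditions

For a projector $Q$ and $\lambda\in\{+,0,-\}$, define
$$h_\lambda(Q)=\mathrm{Tr}[(\Xi-\Xi_H)\Pi_\lambda Q^{\otimes4}].$$
For a unit vector $\psi$, let $m(\psi)=\sum_P\langle\psi|P|\psi\rangle^4$. By Eq. (A2), its projector has
$$h_+=m(\psi)-\frac{4d}{d+3},\qquad h_0=h_-=0,\tag{B1}$$
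and the Haar average of $m$ is $4d/(d+3)$.

**Lemma 1 (Design criterion).** Let $n\ge4$ and fix a subspace $\mathcal W$. Let $U_0$ be a random unitary, and let $Q$ project onto $U_0\mathcal W$. Suppose $\mathbb E\,h_\lambda(Q)=0$ for all three $\lambda$. Independently, let $C$ be a uniform Clifford unitary and let $B$ be Haar-random in $\mathrm U(\mathcal W)\times\mathrm U(\mathcal W^\perp)$. Then $U=CU_0B$ is an exact 5-design.

*Proof.* We must show that $\mathbb E\,U^{\dagger\otimes5}TU^{\otimes5}=\Phi_H^{(5)}(T)$ for all $T$. Neither side changes when $T$ is replaced by its Clifford twirl, so we may assume that $T$ lies in the Clifford commutant.

By Theorem 4.3 of Ref. [14], for $n\ge4$ this commutant has a basis of $2\cdot3\cdot5\cdot9=270$ operators, indexed by stochastic Lagrangian subspaces. The basis contains $I$ and $(\Xi/d)\otimes I$, and is closed under left and right multiplication by permutations. The permutations account for 120 elements. The operators $\pi((\Xi/d)\otimes I)\pi'$ account for the other $5\cdot5\cdot6=150$: one chooses the idle input copy, the idle output copy, and a coset of $V_4$ in $S_4$. It therefore suffices to prove that
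$$D:=\mathbb E\,U^{\dagger\otimes4}(\Xi-\Xi_H)U^{\otimes4}$$
vanishes.

The operator $D$ commutes with every $B^{\otimes4}$. By Schur–Weyl duality for the two blocks, it lies in the span of the operators $\pi(Q_1\otimes\dots\otimes Q_4)$, where each $Q_j$ is either $I$ or the projector onto $\mathcal W$. This span is closed under adjoints, so it is enough to show that $D$ has zero trace against each such operator.

If some $Q_j=I$, this follows from Eq. (A3). Otherwise the trace is $\mathbb E\,\mathrm{Tr}[(\Xi-\Xi_H)\pi Q^{\otimes4}]$. Here $\pi$ may be replaced by the average of its conjugacy class, which is a combination of isotypic projectors. The trace is then a combination of the three numbers $\mathbb E\,h_\lambda(Q)$, and so is zero. ∎

### 2. A state with a small fourth moment

A large Pauli expectation value raises $m$. To compensate, we need a state whose value of $m$ lies a constant below the Haar average. We use multiplicative characters, whose small time-frequency correlations are well known over fields of odd order [16].

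**Lemma 2 (Character states).** For $n\ge2$ there is an $n$-qubit state $\chi$ with $m(\chi)\le3d^2/(d-1)^2$. Its amplitude is zero on $|0\cdots0\rangle$ and has modulus $(d-1)^{-1/2}$ on every other basis state.

*Proof.* Identify $\mathbb F_2^n$ with the field $\mathbb F_d$. For a nontrivial multiplicative character $\chi$, with $\chi(0)=0$, take the state $(d-1)^{-1/2}\sum_y\chi(y)|y\rangle$. By Eq. (A1),
$$m(\chi)=\frac{d}{(d-1)^4}\sum_{a,b}\Big|\sum_y\chi(L_{ab}(y))\Big|^2,\qquad L_{ab}(y)=y(y+a)(y+b)(y+a+b).$$
With $w=y^2+ay$ we have $L_{ab}(y)=w^2+b(a+b)w$, so $L_{ab}$ is $\mathbb F_2$-linear. Its kernel is $\{0,a,b,a+b\}$, whose size we call $k_{ab}$. The annihilator $A_{ab}$ of its image under the trace form has the same size.

Expanding the indicator of the image in additive characters gives
$$\sum_y\chi(L_{ab}(y))=\sum_{c\in A_{ab}}\sum_u\chi(u)(-1)^{\mathrm{tr}(cu)}=g(\chi)\sum_{c\in A_{ab}\setminus\{0\}}\overline{\chi(c)},$$
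where the Gauss sum satisfies $|g(\chi)|^2=d$.

Averaged over all multiplicative characters, the squared modulus of the last sum is $k_{ab}-1$. The trivial character gives $(k_{ab}-1)^2\ge k_{ab}-1$, so the average over nontrivial characters is at most $k_{ab}-1$. Finally,
$$\sum_{a,b}(k_{ab}-1)=3(d-1)(d-2)+3(d-1)=3(d-1)^2.$$
The average of $m(\chi)$ over nontrivial characters is therefore at most $3d^2/(d-1)^2$. ∎

### 3. Proposition 1 and the lower bound in Theorem 2

*Proof of Proposition 1.* Put $d'=d/2$. Let $\chi$ be the state of Lemma 2 on $n-1$ qubits, let $\phi$ be another state on $n-1$ qubits, and set
$$\psi_p=\sqrt p\,|0\rangle\chi+\sqrt q\,|1\rangle\phi,\qquad q=1-p .$$
For a string $R$ on $n-1$ qubits, write $r=\langle\chi|R|\chi\rangle$, $s=\langle\phi|R|\phi\rangle$ and $z=\langle\chi|R|\phi\rangle$. Up to sign, the four strings that extend $R$ have expectation values $pr\pm qs$, $2\sqrt{pq}\,\mathrm{Re}\,z$ and $2\sqrt{pq}\,\mathrm{Im}\,z$. Hence
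$$m(\psi_p)=\sum_R\Big[2p^4r^4+12p^2q^2r^2s^2+2q^4s^4+16p^2q^2\big((\mathrm{Re}\,z)^4+(\mathrm{Im}\,z)^4\big)\Big].$$

Now let $\phi$ be Haar-random. Then $\mathbb E\sum_Rs^4\le4$ and $\mathbb E\sum_Rr^2s^2=1+\frac{d'-1}{d'+1}\le2$. The variable $z$ has a uniform phase and $\mathbb E|z|^4\le2/d'^2$, so $\mathbb E\sum_R((\mathrm{Re}\,z)^4+(\mathrm{Im}\,z)^4)\le3/2$. Thus
$$\mathbb E_\phi\,m(\psi_p)\le6p^4\Big(\frac{d'}{d'-1}\Big)^2+48p^2q^2+8q^4 .$$
For $p=5/6$ and $n\ge8$ this is below $3.88$, whereas $4d/(d+3)>3.95$. Fix a state $\phi$ with $m(\psi_{5/6})<4d/(d+3)$.

At the other end, Cauchy–Schwarz and $\sum_{R\ne I}r^2=d'-1$ give $m(\chi)\ge2d'/(d'+1)$. Therefore
$$m(\psi_1)=2m(\chi)\ge\frac{4d}{d+2}>\frac{4d}{d+3}.$$
By continuity, some $p\in[5/6,1]$ gives a state $\psi$ with
$$m(\psi)=\frac{4d}{d+3},\qquad\gamma:=\langle\psi|Z_1|\psi\rangle=2p-1\ge\frac23 .\tag{B2}$$

Take $\mathcal W=\mathrm{span}\{e\}$ and a fixed unitary $U_0$ with $U_0e=\psi$. By Eq. (B1) and Lemma 1, $U=CU_0B$ is an exact 5-design. The string $P=CZ_1C^\dagger$ satisfies $\langle e|U^\dagger PU|e\rangle=\gamma$. ∎

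*Proof of the lower bound in Theorem 2.* The map $A\mapsto\mathrm{Var}_x\mathrm{Tr}[A\rho(x)]$ is convex. Hence some eigenvector $e$ of some $\rho(x')$ satisfies $\mathrm{Var}_x\langle e|\rho(x)|e\rangle\ge\kappa$. Use the ensemble above for this $e$. Since $U^\dagger PU$ is traceless, averaging over $B$ gives
$$\mathbb E\,U^\dagger PU=\frac{\gamma}{d-1}\big(d\,|e\rangle\langle e|-I\big).$$
Convexity now gives $\mathbb E_U\Lambda(U)\ge\gamma^2\kappa\ge4\kappa/9$. ∎

### 4. Removing small errors

**Lemma 3 (Exact correction).** Let $K\ge4$ and let $d/K$ exceed a sufficiently large absolute constant. Suppose a distribution $\mu$ on rank-$K$ projectors has $|\mathbb E_\mu h_\lambda|\le\beta$ for all three $\lambda$. Then there is a mixture $(1-w)\mu+w\nu$ of distributions on rank-$K$ projectors, with $w=O(\beta d)$, for which all three means vanish.

*Proof.* We first show that projectors of low rank can be padded. Let $Q$ have rank $r\le4$, and let $Q'$ be a uniformly random projector of rank $K-r$ orthogonal to $Q$. We claim that
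$$\mathbb E\,h_\lambda(Q+Q')=\big(1+O(K/d)\big)\,h_\lambda(Q).\tag{B3}$$

By Schur–Weyl duality, $\mathbb E\,Q'^{\otimes j}=z_j(I-Q)^{\otimes j}$, where $z_j$ is a combination of the isotypic projectors of $S_j$. Comparing traces shows that its coefficients are $O((K/d)^j)$. Expand $(Q+Q')^{\otimes4}$ according to the set $J$ of copies that carry $Q'$, and write $z_J$ for $z_{|J|}$ acting on those copies. By Eq. (A3), each factor $I-Q$ may be replaced by $-Q$ inside the trace. This gives
$$\mathbb E\,h_\lambda(Q+Q')=\mathrm{Tr}[(\Xi-\Xi_H)\Pi_\lambda\, z\,Q^{\otimes4}],\qquad z=\sum_J(-1)^{|J|}z_J .$$
The element $z$ is central in the group algebra of $S_4$. It therefore acts on the range of $\Pi_\lambda$ as a scalar, equal to $1+O(K/d)$. This proves Eq. (B3).

Next we exhibit six projectors. Let $A_P$ be the compression of $P$ to the range of $Q$.

- In rank two, $h_-=0$. The $[2,2]$ component is a single two-dimensional representation of $S_4$, and it contains the product of two singlets. Hence $h_0=2(\sum_P(\det A_P)^2-4)$.
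- In rank four, the antisymmetric component is one-dimensional, so $h_-=\sum_P\det A_P-4d/(d-3)$.
- In rank at most four, positivity of $\Xi$ gives $|h_\lambda|\le\sum_P(\mathrm{Tr}\,PQ)^4+O(1)$.

In the table, $\chi$ is the $n$-qubit state of Lemma 2, $\phi$ is Haar-random on the remaining qubits, and the entries are means.

| Range of $Q$ | $h_+$ | $h_0$ | $h_-$ |
|---|---|---|---|
| $\chi$ | $\le-1+o(1)$ | $0$ | $0$ |
| $\lvert0\rangle\otimes\phi$ | $4+o(1)$ | $0$ | $0$ |
| $\mathrm{span}\{\lvert0\cdots0\rangle,\chi\}$ | $O(d)$ | $-4+o(1)$ | $0$ |
| $\mathbb C^2\otimes\phi$ | $O(1)$ | $24+o(1)$ | $0$ |
| $\mathrm{span}\{\lvert000\rangle,\lvert100\rangle,\lvert010\rangle,\lvert001\rangle\}\otimes\phi$ | $O(1)$ | $O(1)$ | $-4+o(1)$ |
| $\mathbb C^4\otimes\phi$ | $O(1)$ | $O(1)$ | $60+o(1)$ |

Row 1 is Lemma 2. The Pauli sums factorize over tensor products, and $\mathbb E\,m(\phi)=4+o(1)$. This gives all the $O(1)$ entries. It also gives the remaining entries of rows 2, 4 and 6, where the relevant sums are $2m(\phi)$, $4m(\phi)$ and $16m(\phi)$.

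In row 5 the four labels have nonzero sum. The antisymmetric vector is therefore orthogonal to every vector in Eq. (A1), and $\sum_P\det A_P=0$.

In row 3, Lemma 2 gives $\det A_P=-1/(d-1)$ for every $P\ne I$. Indeed, a diagonal string compresses to $\mathrm{diag}(1,-1/(d-1))$. Any other string has first diagonal entry zero and off-diagonal entries of modulus $(d-1)^{-1/2}$. Thus $\sum_P(\det A_P)^2=2d/(d-1)$. Moreover, $\sum_P(\mathrm{Tr}\,PQ)^4\le4\sum_P(\mathrm{Tr}\,PQ)^2=8d$.

Pad the six examples to rank $K$ using Eq. (B3), and add them to $\mu$ in three steps.

1. Add row 5 or 6 with weight $O(\beta)$ to cancel $h_-$. The other two totals remain $O(\beta)$.
2. Add row 3 or 4 with weight $O(\beta)$ to cancel $h_0$. This leaves $h_-=0$ and $h_+=O(\beta d)$.
3. Add row 1 or 2 with weight $O(\beta d)$ to cancel $h_+$. The other two totals stay zero.

Normalizing the resulting measure proves the lemma. ∎

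### 5. Proof of Theorem 3

We may assume that $d$ exceeds a sufficiently large fixed power of $K$, since otherwise the probability bound is vacuous. Identify $\mathcal W$ with $\mathbb C^K$. Below, $\mathrm{poly}(K)$ denotes a polynomial with absolute coefficients.

*A frame.* Take the vectors $e_a$ and $e_a+i^se_b$, for $a<b$ and $s=0,1,2,3$, and divide each by $\sqrt{4K-3}$. Call them $v_1,\dots,v_N$, where $N\le2K^2$. Then $\sum_kv_kv_k^\dagger=I$.

For a Hermitian $O$ on $\mathcal W$, assign the coefficients $(4K-3)O_{aa}$ and $(4K-3)\,\mathrm{Re}(i^sO_{ab})/2$ to these vectors. This defines a real-linear map $J$ with
$$\sum_kJ(O)_k\,v_kv_k^\dagger=O,\qquad\|J(O)\|_1\le4K^3\|O\| .\tag{B4}$$

*The isometry.* With $\psi$ from Eq. (B2), put $g_k=e^{i\theta_k}C_k\psi$ and $P_k'=C_kZ_1C_k^\dagger$, using independent uniform phases and Clifford unitaries. Each $g_k$ agrees with a Haar-random unit vector on all moments of total degree at most 11 in its entries and their conjugates. The unbalanced moments vanish because of the phase. The balanced ones have degree at most $(5,5)$ and are covered by Lemma 1.

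Define
$$G=\sum_kg_kv_k^\dagger,\qquad\Delta=G^\dagger G-I=\sum_{k\ne l}\langle g_k|g_l\rangle\,v_kv_l^\dagger .$$
If $\|\Delta\|\le1/2$, let $V=G(I+\Delta)^{-1/2}$. Otherwise let $V$ be an independent Haar-random isometry. Put $Q=VV^\dagger$.

*The three means are small.* We claim that
$$|\mathbb E\,h_\lambda(Q)|\le\mathrm{poly}(K)/d^2.\tag{B5}$$
Let $T=G^{\dagger\otimes4}(\Xi-\Xi_H)\Pi_\lambda G^{\otimes4}$. When $\|\Delta\|\le1/2$ we have $h_\lambda(Q)=\mathrm{Tr}[T\,((I+\Delta)^{-1})^{\otimes4}]$. Otherwise $h_\lambda(Q)$ has conditional mean zero.

Let $F(\Delta)$ be the Taylor polynomial of $((I+\Delta)^{-1})^{\otimes4}$ of degree three. For $\|\Delta\|\le1/2$ the remainder has norm $O(\|\Delta\|^4)$. For $\|\Delta\|>1/2$ the polynomial itself has norm $O(\|\Delta\|^4)$. Hence
$$\big|\mathbb E\,h_\lambda(Q)-\mathbb E\,\mathrm{Tr}[TF(\Delta)]\big|\le O(1)\,\mathbb E\big[\|T\|_1\|\Delta\|^4\big].\tag{B6}$$

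The frame condition implies $GG^\dagger\le\sum_kg_kg_k^\dagger$. Using positivity of $\Xi$ and $\Xi_H$, and then Hölder's inequality, we get
$$\|T\|_1\le\mathrm{Tr}[(\Xi+\Xi_H)(GG^\dagger)^{\otimes4}]\le N^3\sum_km(g_k)+5N^4 .$$
Also $\|\Delta\|^4\le N^6\sum_{l\ne l'}|\langle g_l|g_{l'}\rangle|^4$. Conditional on any single $g_k$, each overlap in this sum has fourth moment at most $2/d^2$. Since $\mathbb E\,m(g_k)\le4$, the right-hand side of Eq. (B6) is at most $\mathrm{poly}(K)/d^2$.

All these estimates also hold when the $g_k$ are independent Haar-random unit vectors. In that case the law of $Q$ is unitarily invariant, so $\mathbb E\,h_\lambda(Q)=0$. Moreover, $T$ has degree at most eight in $(g_k,\bar g_k)$ for each $k$, and $\Delta$ has degree at most one. Thus $\mathrm{Tr}[TF(\Delta)]$ has degree at most 11 in each vector, and its mean is the same in the two cases. This proves Eq. (B5).

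*The readouts.* We have
$$G^\dagger P_k'G=\gamma\,v_kv_k^\dagger+\sum_{(l,l')\ne(k,k)}\langle g_l|P_k'|g_{l'}\rangle\,v_lv_{l'}^\dagger .$$
Each coefficient in the sum involves a vector independent of $C_k$. Averaging over that vector shows that the coefficient has second moment at most $1/d$. In addition, $\mathbb E\|\Delta\|^2\le\mathrm{poly}(K)/d$, and $\|G-V\|\le\|\Delta\|$ whenever $\|\Delta\|\le1/2$. By Markov's inequality, with probability at least $1-\mathrm{poly}(K)/d$,
$$\|V^\dagger P_k'V-\gamma\,v_kv_k^\dagger\|\le\frac1{12K^3}\quad\text{for all }k .$$

On this event, Eq. (B4) and $\gamma\ge2/3$ show that the map
$$\mathcal T(O)=\gamma^{-1}\sum_kJ(O)_kV^\dagger P_k'V$$
is within $1/2$ of the identity on Hermitian matrices. Its inverse therefore has norm at most two. The weights $\eta=\gamma^{-1}J(\mathcal T^{-1}(O))$ satisfy
$$\sum_k\eta_kV^\dagger P_k'V=O,\qquad\|\eta\|_1\le12K^3\|O\| .\tag{B7}$$

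*The design.* By Eq. (B5) and Lemma 3, we can make all three means vanish by replacing $Q$ with a different random projector with probability at most $\mathrm{poly}(K)/d$. Choose $U_0$ to map $\mathcal W$ onto the range of the resulting projector, and to extend $V$ when no replacement occurs. By Lemma 1, $U=CU_0B$ is an exact 5-design.

When no replacement occurs, the restriction of $U$ to $\mathcal W$ is $CVR$, where $R$ is the restriction of $B$. Select the strings $P_k=CP_k'C^\dagger$. Given an observable, let $O_{\mathcal W}$ be its compression to $\mathcal W$, and apply Eq. (B7) to $RO_{\mathcal W}R^\dagger$. ∎

## Appendix C: Approximate designs with useful Pauli readouts

### 1. Comparison with Gaussian matrices

We use the standard approximation of the Haar twirl by a sum over permutations, as in Ref. [17]. Here a Gaussian matrix of variance $v$ has independent, centered, circular complex Gaussian entries of variance $v$. A polynomial in a matrix involves its entries but not their conjugates.

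For random matrices $A$ and $A'$, the inequality $\mathbb E|q(A)|^2\le\alpha\,\mathbb E|q(A')|^2$ holds for all homogeneous $q$ of degree $t$ exactly when $\alpha\Phi_{A'}^{(t)}-\Phi_A^{(t)}$ is completely positive. This is because these expectations are the quadratic forms of the two Choi matrices.

**Lemma 4 (Gaussian domination).** Let $t^2\le D/2$.

(i) For a $D\times D$ Gaussian matrix $G$ of variance $1/D$ and $j\le t$, we have $\Phi_G^{(j)}=\Gamma\,\Phi_H^{(j)}$. Here $\Gamma$ is a Hermitian central combination of permutations with $\|\Gamma-I\|\le t^2/D$.

(ii) Let $W$ be a Haar-random isometry into $\mathbb C^D$, and let $G$ be Gaussian of the same shape with variance $1/D$. Then $\mathbb E|q(W)|^2\le(1-t^2/D)^{-1}\mathbb E|q(G)|^2$ for every polynomial $q$ of degree at most $t$.

*Proof.* Wick's theorem gives
$$\Phi_G^{(j)}(A)=D^{-j}\sum_{\pi\in S_j}\mathrm{Tr}[\pi^{-1}A]\,\pi .\tag{C1}$$
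This is unchanged if $A$ is first Haar-twirled. On permutations it acts as multiplication by $\Gamma=D^{-j}\sum_\pi\mathrm{Tr}[\pi]\,\pi$. Moreover,
$$\|\Gamma-I\|\le\prod_{i<j}(1+i/D)-1\le t^2/D,$$
which proves (i).

Since $\Gamma$ commutes with the range of $\Phi_H^{(j)}$, the map $\Phi_G^{(j)}-(1-t^2/D)\Phi_H^{(j)}$ is completely positive. Restricting to a subset of columns gives (ii) for homogeneous $q$. Components of different degrees are orthogonal under both distributions, by phase invariance. ∎

### 2. Proof of Theorem 4

Let $\zeta=(t^2M+tK)/d$ and $\delta=1/(tM)$. Replace each $O_k$ by its compression to $\mathcal W$, extended by zero on $\mathcal W^\perp$.

*Construction.* Let $\ell=\lceil\log_2(M+1)\rceil$ and $L=2^\ell\le2M$. Choose distinct non-identity $Z$-strings $S_1,\dots,S_M$ on the first $\ell$ qubits, with eigenvalues $S_k(z)$ for $z\in\{0,1\}^\ell$. On $\mathcal W$, define
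$$E_z=\frac1L\Big(I+\delta\sum_kS_k(z)O_k\Big).$$
These operators are positive semidefinite, sum to $I$, and satisfy $\sum_zS_k(z)E_z=\delta O_k$.

Let $W:\mathbb C^L\otimes\mathcal W\to\mathbb C^{d/L}$ be a Haar-random isometry, which exists because $d\ge L^2K$. Set
$$V=\sum_z|z\rangle\otimes W\big(|z\rangle\otimes\sqrt{E_z}\big).$$
Then $V^\dagger V=I$ and $V^\dagger S_kV=\delta O_k$.

Let $U_0$ be a uniformly random unitary extension of $V$, and let $U=CU_0$ with $C$ an independent uniform Clifford unitary. The strings $P_k=CS_kC^\dagger$ commute and have the required expectation values. It remains to bound the design error. We may assume that $\zeta$ is below a small absolute constant, since the error never exceeds two.

*Replacement by a Gaussian matrix.* Write $U_0=[V,\;V_\perp W']$, where $V_\perp$ is an isometry onto the complement of the range of $V$, and $W'$ is Haar-random in $\mathrm U(d-K)$. Let $q$ be a polynomial of degree $t$. We bound $\mathbb E|q(U_0)|^2$ in three steps.

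1. Condition on $V$, and replace $W'$ by a Gaussian matrix $G_1$ of variance $1/d$. By Lemma 4 and rescaling of the homogeneous components, this costs a factor of at most $(1-t^2/(d-K))^{-1}(1-K/d)^{-t}$.

2. Replace $V_\perp G_1$ by $G'=V_\perp G_1+VG_2$, where $G_2$ is an independent Gaussian matrix of variance $1/d$. Averaging $q$ over $G_2$ recovers its previous value, so by Jensen's inequality this step costs nothing. The matrix $G'$ is Gaussian of variance $1/d$ and is independent of $V$.

3. Condition on $G'$, and replace $W$ by a Gaussian matrix of variance $L/d$. Since $V$ is linear in $W$, Lemma 4 bounds the cost by $(1-t^2L/d)^{-1}$.

Call the resulting $d\times d$ matrix $\widehat G$, and let $\Psi=\Phi^{(t)}_{C\widehat G}$. We have shown that
$$\alpha\Psi-\Phi_{\mathbb U}^{(t)}\ \text{ is completely positive, with }\alpha=1+O(\zeta).\tag{C2}$$

*Expansion of $\Psi$.* Let $G$ be a $d\times d$ Gaussian matrix of variance $1/d$. The entries of $\widehat G$ are jointly circular Gaussian. From the definition of $E_z$,
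$$\mathbb E\big[\widehat G_{ia}\overline{\widehat G_{jb}}\big]=\mathbb E\Big[\Big(G+\delta\sum_kS_kGO_k\Big)_{ia}\,\overline{G_{jb}}\Big].$$
By Wick's theorem,
$$\Phi^{(t)}_{\widehat G}(A)=\mathbb E\Big[\Big(G+\delta\sum_kS_kGO_k\Big)^{\otimes t}A\,G^{\dagger\otimes t}\Big].$$

Put $S_0=O_0=I$. For $\mathbf k\in\{0,\dots,M\}^t$, let $S_{\mathbf k}$ and $O_{\mathbf k}$ be the corresponding tensor products, and let $|\mathbf k|$ count the nonzero indices. The range of $\Phi_G^{(t)}$ commutes with $C^{\otimes t}$. Lemma 4(i) therefore gives
$$\Psi(A)=\sum_{\mathbf k}\delta^{|\mathbf k|}\,T_{\mathbf k}\,\Phi_H^{(t)}(\Gamma O_{\mathbf k}A),\qquad T_{\mathbf k}=\mathbb E_C\,C^{\otimes t}S_{\mathbf k}C^{\dagger\otimes t}.\tag{C3}$$
The term $\mathbf k=0$ is within $t^2/d$ of $\Phi_H^{(t)}$ in diamond norm.

*The remaining terms.* Let $j=|\mathbf k|\ge1$, and regard $T=T_{\mathbf k}$ as an operator on its $j$ active copies. It is an average of signed Pauli strings. Each string occurs with probability at most $1/(d^2-1)$, because its factor on any active copy is uniform over the non-identity strings. Hence $d^{-j}\mathrm{Tr}\,T^2\le1/(d^2-1)$. By Lemma 4 and Eq. (C1),
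$$\|\Phi_H^{(j)}(T^2)\|\le2\|\Phi_G^{(j)}(T^2)\|\le\frac{2\,j!}{d^2-1}.$$

For unit vectors $u,v$ on the $t$ copies and a reference system,
$$\|T\,\Phi_H^{(t)}(|u\rangle\langle v|)\|_1\le\mathbb E_{U\sim\mathrm{Haar}}\|TU^{\otimes t}u\|\le\|\Phi_H^{(j)}(T^2)\|^{1/2}.$$
The singular value decomposition extends this bound to all inputs of unit trace norm. Since $\|\Gamma O_{\mathbf k}\|\le2$, the terms with $\mathbf k\ne0$ in Eq. (C3) have total diamond norm at most
$$\sum_{j\ge1}\binom tj(M\delta)^j\,2\sqrt{\frac{2\,j!}{d^2-1}}\le\sqrt{\frac{8}{d^2-1}}\sum_{j\ge1}\frac1{\sqrt{j!}}=O(1/d).$$
It follows that $\|\alpha\Psi-\Phi_H^{(t)}\|_\diamond=O(\zeta)$.

Finally, the diamond norm of the completely positive map in Eq. (C2) is its largest output trace on a state. Both $\Phi_{\mathbb U}^{(t)}$ and $\Phi_H^{(t)}$ preserve the trace, so this norm is at most $\|\alpha\Psi-\Phi_H^{(t)}\|_\diamond$. The triangle inequality gives $\|\Phi_{\mathbb U}^{(t)}-\Phi_H^{(t)}\|_\diamond=O(\zeta)$. ∎

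### 3. Proof of Corollary 1

The upper bound is Theorem 1. For the lower bounds, use Pauli re-uploading with one accessible qubit. Its kernel is $(1+\cos(x-x'))/2$, so $\kappa=1/8$. Theorem 2 then gives $\Lambda^*\ge1/18$ for $t\le5$.

For general $t$, apply Theorem 4 with $K=2$, $M=1$ and $O_1=X$ on the accessible qubit. The design error is at most $c_1t^2/d$ for an absolute constant $c_1\ge1$. Every member has the feature $t^{-1}\cos x$, and so has $\Lambda\ge1/(2t^2)$.

Draw from this ensemble with probability $p=\min\{1,\varepsilon d/(c_1t^2)\}$, and from the Haar measure otherwise. The mixture is an $\varepsilon$-approximate $t$-design, and
$$\mathbb E_U\Lambda(U)\ge\frac{p}{2t^2}\ge\frac{\min\{1,\varepsilon d\}}{2c_1t^4}.\qquad∎$$
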